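# Minimal infeasible integer systems with minors 0, ±1, ±Δ

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that an integral system $Ax\le b$ in $n\ge2$ unknowns has no integer solution, that $A$ has rank $n$, and that its $n\times n$ minors lie in $\{0,\pm1,\pm\Delta\}$, where $\Delta\ge2$. We ask how many of the inequalities must be kept, in the worst case, to exclude all integer points. For bimodular matrices ($\Delta=2$) the number is $2n$. In general, up to absolute constant factors, it is $n\min\{n,\Delta\}$ if $\Delta$ is prime and $n^2$ if $\Delta$ is composite.

*Key words:* integer solution; Helly number; bimodular matrix; congruence.

Throughout, $M(A,b)=\{x\in\mathbb R^n: Ax\le b\}$, and $A$ and $b$ are integral. The largest absolute value of an $n\times n$ minor of $A$ is $\Delta_n(A)$. An integral matrix of rank $n$ with $\Delta_n=1$ is *unimodular*. A finite set $U=-U$ of nonzero row vectors is *unimodular* if it is the set of rows of such a matrix. Its matroid has one element for each pair $\pm a$ and is simple and regular. The coordinatewise minimum and maximum are written $\wedge$ and $\vee$, and $\mathbb Z_q=\mathbb Z/q\mathbb Z$.

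Consider the systems $Ax\le b$ with no integer solution in which $A$ has rank $n$ and all its $n\times n$ minors lie in $\{0,\pm1,\pm\Delta\}$. Let $h(n,\Delta)$ be the least $h$ such that each of them has a subsystem of at most $h$ inequalities with no integer solution.

Veselov and Chirkov [1] proved that a full-dimensional bimodular polyhedron contains an integer point, and the bound $h(n,2)\le2n$ follows easily from their result. Their theorem fails for $\Delta=3$, as $1\le3x\le2$ shows. We prove that the linear bound nevertheless survives for every prime $\Delta$ and for no composite one (Theorem 7).

The earlier bounds known to us are Doignon's $2^n$ [2] and those obtained by counting all distinct rows, namely $O(n^2\Delta^2)$ [3] and $O(n^2\Delta)$ [4]. Seymour's decomposition was applied to bimodular programs in [5]. Nägele, Santiago and Zenklusen [6] combined it with the Cauchy–Davenport inequality to decide feasibility of unimodular systems with a congruence modulo 3. We use the same two tools, and the main new step is Lemma 5.

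We begin with a standard fact (cf. [6], Lemma 7).

**Lemma 1** *Let $U$ be a unimodular set. Every $x\in\mathbb Z^n$ is a sum of vectors $g$ such that $g$ is a column of the inverse of an $n\times n$ matrix with rows in $U$, and $ag\in\{0,\operatorname{sign}(ax)\}$ for all $a\in U$.*

**Proof.** Let $x\ne0$. The cone $\{g: ag\ge0\text{ for all }a\in U\text{ with }ax\ge0\}$ is pointed and contains $x$. Any of its extreme rays is generated by a column $g$ of the required kind. This column is integral, and $|ag|\le1$ for $a\in U$ by Cramer's rule. Hence $x-g$ lies in the cone, and we use induction on $\sum_{a\in U}|ax|$. $\square$

If $x'-x$ is decomposed in this way and $g^*$ is the sum of some of the terms, then $a(x+g^*)$ lies between $ax$ and $ax'$ for every $a\in U$.

**Theorem 2** *Let $A$ have rank $n$ and $n\times n$ minors in $\{0,\pm1,\pm\Delta\}$. Suppose that $M(A,b)$ is non-empty and has no integer point. Then some subsystem $A'x\le b'$ has no integer solution and satisfies $A'=TB$, where $T$ is unimodular, $B\in\mathbb Z^{n\times n}$ and $|\det B|=\Delta$.*

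**Proof.** Take a vertex $u$ of $M(A,b)$, and let $B$ consist of $n$ independent rows that are tight at $u$. Since $u\notin\mathbb Z^n$, we have $|\det B|=\Delta$. The lattice $\Lambda=B^{-1}\mathbb Z^n$ contains $u$, and $|\Lambda/\mathbb Z^n|=\Delta$. Let $A'$ consist of the rows of $A$ that are integer combinations of the rows of $B$. Then $T=A'B^{-1}$ is integral and unimodular.

Suppose that $A'z\le b'$ for some $z\in\mathbb Z^n$. Applying Lemma 1 to $B(z-u)$, we get $z=u+g_1+\dots+g_k$. Here each $g_j$ is, up to sign, a column of the inverse of an $n\times n$ submatrix of $A'$. Omitting some of the $g_j$ gives another solution of $A'x\le b'$, so we may assume that no non-empty subfamily has an integral sum. Then no $g_j$ is integral. Also, the $k+1$ partial sums are distinct modulo $\mathbb Z^n$, so $k\le\Delta-1$.

Let $ax\le\beta$ be one of the remaining inequalities. By Cramer's rule, $a$ takes values in $\{0,\pm1/\Delta,\pm1\}$ on the $g_j$ and on the columns of $B^{-1}$. On some column of $B^{-1}$ the value is not an integer. Thus $x\mapsto ax$ maps $\Lambda/\mathbb Z^n$ onto $\frac1\Delta\mathbb Z/\mathbb Z$. Both groups have order $\Delta$, so the map is a bijection. It follows that $ag_j=\pm1/\Delta$ for all $j$, and
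$$az\le au+(\Delta-1)/\Delta<\beta+1 .$$
Hence $z\in M(A,b)$, a contradiction. $\square$

For $\Delta=2$ this is the rounding step in the proof of Theorem 2 of [1]. The removal of zero sums is as in [6], Lemma 8.

After the substitution $y=Bx$, Theorem 2 leaves a unimodular system whose integer solutions miss the zero class of $\mathbb Z^n/B\mathbb Z^n$. To study such systems we need a form of Seymour's theorem. Similar forms appear in [7] and [8].

**Lemma 3** *Every unimodular set in $\mathbb Z^n$ is contained in a unimodular set $W\subset\mathbb Z^n$ that is a union of sets $W_i=-W_i$, indexed by the nodes of a tree, with the following properties.*

*(a) The matroid of each $W_i$ is graphic, cographic or $R_{10}$.*

*(b) For each edge $ij$ of the tree, the linear spans of the two sides of this edge meet in the span of a set $G_{ij}\subseteq W_i\cap W_j$. The matroid of $G_{ij}$ is empty, a single element or a triangle.*

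*(c) $\sum_i(\operatorname{rank}W_i+1)\le4n$.*

**Proof.** By Seymour's theorem [9], every regular matroid is built from graphic matroids, cographic matroids and copies of $R_{10}$ by 1-, 2- and 3-sums. Such a sum glues two parts along a set $G$, which is empty, an element or a triangle, and then deletes $G$. Its rank is the sum of the two ranks minus the rank of $G$.

Perform the same gluings without deleting $G$, and simplify after each step. Regularity is preserved, since this amounts to taking the sum after adding parallel copies of $G$. The final matroid has the same rank as the original one and contains it as a restriction.

We build the tree along the way. In a simple binary matroid $G$ is a flat, so after a gluing both parts are flats. Every triangle has two elements in one part and therefore lies in that part. By induction, every element and every triangle lies in a single basic piece. At each gluing, choose in each part a piece containing $G$, and join these two pieces by an edge. The rank formula gives (b) for the new edge. Property (b) persists for the old edges because the spans of the two parts meet only in the span of $G$.

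Two unimodular representations of a regular matroid differ only by a linear isomorphism and signs of vectors [10]. So the enlarged matroid is represented by a unimodular set $W$ containing the given one.

If $\operatorname{rank}W_j=\operatorname{rank}G_{ij}$, then $W_j=G_{ij}\subseteq W_i$, and we merge the node $j$ into $i$. When no such edge remains, the identity
$$n=\sum_i\operatorname{rank}W_i-\sum_{ij}\operatorname{rank}G_{ij}$$
shows that the tree has $k\le n$ nodes. Hence the sum in (c) is at most $n+2(k-1)+k\le4n$. $\square$

From now on, until the end of Theorem 6, $p$ is a prime and $\gamma:\mathbb Z^n\to\mathbb Z_p$ is a homomorphism. We consider a system $Tx\le b$ whose rows lie in a set $W$ as in Lemma 3, and put
$$\Omega=\gamma\big(M(T,b)\cap\mathbb Z^n\big),\qquad s=|\Omega| .$$
We assume that $1\le s<p$. The Cauchy–Davenport inequality [11] states that $|X+Y|\ge\min\{p,|X|+|Y|-1\}$ for non-empty $X,Y\subseteq\mathbb Z_p$. It gives the following fact.

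$(*)$ *If a sum of non-empty subsets of $\mathbb Z_p$ lies in $\Omega$, then at most $s-1$ of them have more than one element.*

A *witness* for an inequality is a point $z\in\mathbb Z^n$ with $\gamma(z)\notin\Omega$ that violates this inequality by exactly 1 and satisfies all the others. The system is *critical* if every inequality has a witness. The rows of a critical system are distinct. An inequality is *loose* if some integer solution satisfies it strictly.

Fix a node $i$ for which $W_i$ is graphic. By uniqueness of representation, there are a connected simple graph $(V,E)$ and integral linear forms $\pi_u$, $u\in V$, such that
$$W_i=\{\pm(\pi_u-\pi_v):uv\in E\},\qquad |V|=\operatorname{rank}W_i+1 .$$

For a neighbour $t$ of $i$, let $W^t$ be the union of the sets on the side of $t$. The set $G_{it}$ corresponds to the edges of a clique $S_t\subseteq V$ with $|S_t|\le3$. Choose $B_t\subseteq W^t$ forming a basis of the span of $W^t$ modulo the span of $G_{it}$, and put $\xi_t=B_tx$.

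By (b), a spanning tree of $(V,E)$ together with all the $B_t$ gives a basis contained in $W$, and its determinant is $\pm1$. Therefore an integer point is specified by a vector $\pi\in\mathbb Z^V$, taken up to an additive constant, and arbitrary integral vectors $\xi_t$. In these coordinates
$$\gamma(x)=\gamma_0(\pi)+\sum_t\gamma_t(\xi_t),$$
where $\gamma_0$ and the $\gamma_t$ are homomorphisms and $\gamma_0$ vanishes on constant vectors.

An inequality whose row lies in $W_i$ has the form $\pi_u-\pi_v\ge c$. Assign every other inequality to a neighbour $t$ such that $W^t$ contains its row. It then involves only $\xi_t$ and the differences of $\pi$ on $S_t$. For given $\pi$, let $R_t(\pi)$ be the set of values $\gamma_t(\xi_t)$ over all integral $\xi_t$ satisfying the inequalities assigned to $t$.

**Lemma 4** *For all $\pi,\pi'\in\mathbb Z^V$,*
$$R_t(\pi)+R_t(\pi')\subseteq R_t(\pi\wedge\pi')+R_t(\pi\vee\pi').\tag{1}$$

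**Proof.** We may assume that $S_t\ne\emptyset$. Let $x,x'$ be integer points with coordinates $\pi,\xi_t$ and $\pi',\xi_t'$ that satisfy the inequalities assigned to $t$. Let $\delta$ be the restriction of $\pi'-\pi$ to $S_t$. For an integer $\theta$, let $\chi_\theta$ be the indicator of $\{u\in S_t:\delta_u\ge\theta\}$. Modulo constants,
$$\delta=\sum_{\min\delta<\theta\le\max\delta}\chi_\theta ,\tag{2}$$
and $\delta\vee0$ is the sum of the terms with $\theta\ge1$.

Decompose $x'-x$ by Lemma 1 with $U=W$. All differences of two coordinates of $\pi$ on $S_t$ belong to $W$. So for each term $g$ the values of $\pi(g)$ on $S_t$ differ by at most 1, and $\pi_u(g)>\pi_v(g)$ implies $\delta_u>\delta_v$. Modulo constants, the restriction of $\pi(g)$ to $S_t$ is therefore zero or one of the terms of (2).

The distinct terms of (2) are linearly independent modulo constants. Hence the vectors $g$ that are not constant on $S_t$ can be matched bijectively with the terms of (2). Let $g^*$ be the sum of those matched with some $\theta\ge1$.

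On $S_t$, up to constants, $x+g^*$ has coordinates $\pi\vee\pi'$ and $x'-g^*$ has coordinates $\pi\wedge\pi'$. Both points satisfy the inequalities assigned to $t$, and their $\xi_t$-coordinates add up to $\xi_t+\xi_t'$. $\square$

**Lemma 5** *If the system is critical, then for each $v\in V$ it has at most $4(s-1)$ loose inequalities of the form $\pi_u-\pi_v\ge c$ with $uv\in E$.*

**Proof.** Let these inequalities be
$$\pi_{u_j}-\pi_v\ge c_j\qquad(j=1,\dots,k),\tag{3}$$
where $k\ge1$. Let $L$ be the set of $\pi\in\mathbb Z^V$ that satisfy all the other inequalities with rows in $W_i$ and have $R_t(\pi)\ne\emptyset$ for all $t$. By Lemma 4, $L$ is closed under $\wedge$ and $\vee$. It is also closed under adding constants. Call $\pi\in L$ *good* if it satisfies (3), and put
$$R(\pi)=\gamma_0(\pi)+\sum_tR_t(\pi).$$
Then $R(\pi)\subseteq\Omega$ for good $\pi$.

The witnesses for (3) give $z^1,\dots,z^k\in L$ with
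$$z^j_v=0,\qquad z^j_{u_j}=c_j-1,\qquad z^j_{u_l}\ge c_l\ \ (l\ne j),\qquad R(z^j)\not\subseteq\Omega .$$
Since the inequalities (3) are loose, for each $j$ some $\pi\in L$ has $\pi_v=-1$ and $\pi_{u_j}\ge c_j$. Let $z^0\in L$ be the maximum of these $k$ vectors.

The operations $\wedge$ and $\vee$ generate only finitely many vectors from $z^0,\dots,z^k$. Those that are good and have $v$-coordinate 0 are closed under $\wedge$, and they include $z^j\vee z^l$ for all $0\le j<l\le k$. Let $y$ be the least of them, and put
$$d^j=(y-z^j)\vee0\qquad(j=0,\dots,k).$$
Since $y\le z^j\vee z^l$ for $j\ne l$, the vectors $d^0,\dots,d^k$ have disjoint supports. Hence, for $J\subseteq\{0,\dots,k\}$,
$$y^J:=y-\sum_{j\in J}d^j=y\wedge\bigwedge_{j\in J}z^j\in L .$$
If $0\in J$, then $y^J_v=-1$ and $y^J_{u_j}\ge c_j-1$ for all $j$, so $y^J$ is good.

Call $t$ *active* if $|R_t(y)|\ge2$. By $(*)$, at most $s-1$ neighbours are active. Let $I$ be the set of $j\in\{1,\dots,k\}$ such that $d^j$ vanishes on $S_t$ for every active $t$. The supports are disjoint, so
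$$|I|\ge k-3(s-1).\tag{4}$$
Write $R=R'+R''$, where $R''$ is the sum of the $R_t$ over the active $t$, and $R'$ is the sum of $\gamma_0$ and the other $R_t$. Then $R'$ satisfies (1), and $R'(y)$ consists of one element $\rho$. For $j\in I$, adding $\pm d^j$ to $\pi$ does not change $R''(\pi)$.

Let $j\in I$. Choose $\alpha\in R'(z^j)$ and $\beta\in R''(z^j)$ with $\alpha+\beta\notin\Omega$. We have $z^j\wedge y=y^{\{j\}}$ and $z^j\vee y=z^j+d^j$, so (1) gives
$$\alpha+\rho=\alpha_1+\alpha_2,\qquad \alpha_1\in R'(y^{\{j\}}),\qquad \alpha_2\in R'(z^j+d^j).$$
The vector $z^j\vee y$ is good, so $\alpha_2+\beta\in\Omega$. Hence $\varepsilon_j:=\alpha_1-\rho=\alpha-\alpha_2$ is not zero.

If $j\in I\setminus J$, then $y^J\wedge y^{\{j\}}=y^{J\cup\{j\}}$ and $y^J\vee y^{\{j\}}=y$. Applying (1) to $R'$ and adding the unchanged set $R''$, we get
$$R(y^J)+\varepsilon_j\subseteq R(y^{J\cup\{j\}}).$$
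Starting from $J=\{0\}$, we conclude that
$$R(y^{\{0\}})+\sum_{j\in I}\{0,\varepsilon_j\}\subseteq\Omega .$$
By $(*)$ we have $|I|\le s-1$, and (4) completes the proof. $\square$

**Theorem 6** *Let $T$ be unimodular, $p$ a prime, and $\gamma:\mathbb Z^n\to\mathbb Z_p$ a homomorphism. Suppose that $\gamma$ takes exactly $s$ values on the integer solutions of $Tx\le b$, where $1\le s<p$. Then there is a subsystem of at most $16sn$ inequalities on whose integer solutions $\gamma$ takes no other value. If $s=1$, then $2n$ inequalities suffice.*

**Proof.** Pass to a minimal subsystem with the same set $\Omega$. Treat its right-hand sides in turn, and increase each by 1 as long as $\Omega$ does not change. By minimality this process stops. The resulting system is critical and has the same number of inequalities. Its rows lie in a set $W$ as in Lemma 3.

First we count the inequalities that are not loose. The polyhedron is integral ([12], Chapter 19), so they are tight on all of it. Their rows therefore generate a cone that is a linear subspace. By Steinitz's theorem (see [13]), at most $2n$ of these rows generate the same cone, and the corresponding inequalities imply the others. In a critical system no inequality is implied by the others, so at most $2n$ inequalities are not loose.

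Let $s=1$, and suppose that an integer solution $x$ satisfies some inequality strictly. Let $z$ be a witness for that inequality. Some term $g$ in the decomposition of $z-x$ given by Lemma 1 has $\gamma(g)\ne0$. But $x+g$ is a solution, contrary to $s=1$. So in this case no inequality is loose.

Now let $s\ge2$, and put $r_i=\operatorname{rank}W_i$. By Lemma 5, a graphic $W_i$ contains the rows of at most $4(s-1)(r_i+1)$ loose inequalities. A simple cographic matroid of rank $r$ has at most $3r$ elements, since it comes from a connected graph that has one vertex or has minimum degree at least 3. The same bound holds for $R_{10}$. So $|W_i|\le6r_i$ in these two cases.

In every case $W_i$ accounts for at most $(4s-2)(r_i+1)$ loose inequalities. By Lemma 3(c), the total number of inequalities is at most $2n+4n(4s-2)\le16sn$. $\square$

**Theorem 7** *Let $n\ge2$.*

*(a) $h(n,2)=2n$.*

*(b) If $p$ is an odd prime, then $\frac1{18}\,n\min\{n,p\}\le h(n,p)\le\min\{n^2+n,\ 16(p-1)n\}$.*

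*(c) If $\Delta$ is composite, then $\lfloor n^2/4\rfloor\le h(n,\Delta)\le n^2+n$.*

**Proof.** We start with the upper bounds. If $M(A,b)=\emptyset$, then $n+1$ inequalities suffice by Helly's theorem. Otherwise take the subsystem $TBx\le b'$ of Theorem 2. A unimodular matrix has at most $n^2+n$ distinct nonzero rows [14], which gives the bound $n^2+n$.

If $\Delta=p$ is prime, let $\gamma$ be the map $\mathbb Z^n\to\mathbb Z^n/B\mathbb Z^n\cong\mathbb Z_p$. The system $Ty\le b'$ has integer solutions, and $\gamma$ is nonzero on all of them. Theorem 6 with $s\le p-1$ gives the remaining upper bounds.

For the lower bounds we use a unimodular system $Tx\le b$ together with congruences that define a coset $x^0+B\mathbb Z^n$ with $|\det B|=\Delta$. Substituting $x=x^0+Bw$ gives an integer system in $w$ with matrix $TB$, whose $n\times n$ minors are $0$ and $\pm\Delta$. If a point of the coset violates only one inequality, then this inequality belongs to every infeasible subsystem. In the examples below each row has at most one entry $1$, at most one entry $-1$ and no other nonzero entry. The matrices have rank $n$, so they are unimodular.

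(a) Take $0\le x_i\le0$ for $i=1,\dots,n$, with $\sum x_i$ odd. There is no solution, and the unit vectors and their negatives show that all $2n$ inequalities are needed.

(c) Let $\Delta=qq'$ with $q,q'\ge2$. Take
$$0\le x_i\le y_j\le1\qquad(1\le i\le\lfloor n/2\rfloor,\ 1\le j\le\lceil n/2\rceil).$$
Put $X=\sum x_i$ and $Y=\sum(1-y_j)$, and require $X\equiv1\pmod q$ and $Y\equiv1\pmod{q'}$. Every integer solution of the inequalities has $X=0$ or $Y=0$, so the congruences cannot both hold.

Now set $x_i=1$ and $y_j=0$, with all other $x$'s equal to 0 and all other $y$'s equal to 1. This point has $X=Y=1$ and violates only $x_i\le y_j$. So all $\lfloor n^2/4\rfloor$ of these inequalities are needed.

(b) We place several such blocks in series. Put
$$k=\min\{(p-1)/2,\lfloor n/2\rfloor\},\qquad N=\lfloor(n+1)/(2k+1)\rfloor .$$
With the constants $t_0=0$ and $t_N=1$, take
$$t_{l-1}\le x_{li}\le y_{lj}\le t_l\qquad(1\le l\le N,\ 1\le i,j\le k).$$
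This uses $N(2k+1)-1\le n$ unknowns. The remaining unknowns are only required to be nonnegative. Put $X=\sum_{l,i}(x_{li}-t_{l-1})$ and $Y=\sum_{l,j}(t_l-y_{lj})$, and require $X-2Y\equiv-1\pmod p$.

In an integer solution of the inequalities exactly one block has $t_{l-1}<t_l$, and only this block contributes to $X$ and $Y$. So $0\le X,Y\le k$ and $XY=0$. Neither $X+1$ nor $2Y-1$ is divisible by $p$, and the congruence fails.

As in (c), for each of the $Nk^2$ inequalities $x_{li}\le y_{lj}$ some point with $X=Y=1$ violates only that inequality. Finally, $N\ge n/(6k)$ and $k\ge\min\{n,p\}/3$, so $Nk^2\ge n\min\{n,p\}/18$. $\square$

Theorem 7 and the row count of [3] give the following.

**Corollary 8** *For systems of rank $n\ge2$ with $\Delta_n(A)\le\Delta$, the worst-case number of inequalities needed to exclude all integer points is $2n$ if $\Delta=2$. It has order $n^2$ for every fixed $\Delta\ge4$.*

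The linear bound does not extend to optimization, even for bimodular matrices. Take $k=\lfloor n/2\rfloor$ unknowns $x_i$ and $n-k$ unknowns $y_j$, and minimize $\sum x_i$ subject to $x_i\ge y_j\ge0$ for all $i,j$, with $\sum y_j$ odd. The integer optimum is $k$. If any one inequality $x_i\ge y_j$ is removed, the value $k-1$ is attained. So $\lfloor n^2/4\rfloor$ inequalities may be needed to determine the optimum.

Two cases are not settled here. The first is $\Delta_n(A)=3$ when minors of absolute values 2 and 3 both occur. The system $2x\ge1$, $3x\le2$ shows that Theorem 2 does not extend to it. The second is a unimodular system with a single congruence modulo $p^e$, $e\ge2$. The example in (c) reduces to a single congruence only when $q$ and $q'$ are coprime.

**References**

[1] S.I. Veselov, A.J. Chirkov, Integer program with bimodular matrix, Discrete Optimization 6 (2009) 220–222.

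[2] J.-P. Doignon, Convexity in cristallographical lattices, Journal of Geometry 3 (1973) 71–85.

[3] J. Lee, J. Paat, I. Stallknecht, L. Xu, Polynomial upper bounds on the number of differing columns of Δ-modular integer programs, arXiv:2105.08160.

[4] E. Pribytkova, D. Gribanov, D. Taletskii, S. Moiseev, On the column number of Delta-modular matrices: an $O(m^2\Delta)$ bound via the shifted Heller constant, arXiv:2608.06215.

[5] S. Artmann, R. Weismantel, R. Zenklusen, A strongly polynomial algorithm for bimodular integer linear programming, Proceedings of STOC 2017, 1206–1219.

[6] M. Nägele, R. Santiago, R. Zenklusen, Congruency-constrained TU problems beyond the bimodular case, arXiv:2109.03148.

[7] V. Danilov, V. Grishukhin, Maximal unimodular systems of vectors, European Journal of Combinatorics 20 (1999) 507–526.

[8] M. Aprile, S. Fiorini, Regular matroids have polynomial extension complexity, arXiv:1909.08539.

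[9] P.D. Seymour, Decomposition of regular matroids, Journal of Combinatorial Theory, Series B 28 (1980) 305–359.

[10] J. Oxley, Matroid Theory, second edition, Oxford University Press, 2011.

[11] H. Davenport, On the addition of residue classes, Journal of the London Mathematical Society 10 (1935) 30–32.

[12] A. Schrijver, Theory of Linear and Integer Programming, John Wiley & Sons, 1986.

[13] C. Davis, Theory of positive linear dependence, American Journal of Mathematics 76 (1954) 733–746.

[14] I. Heller, On linear systems with integral valued solutions, Pacific Journal of Mathematics 7 (1957) 1351–1364.
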